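# A Square-Root Law for Inverting Low-Frequency Fourier Data of Odd Pulses by the Wu–Xu Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Xu invert incomplete Fourier transforms with a fixed-point algorithm for a model built on the Moreau envelope of the $\ell_0$ norm. They observe numerically that a few low frequencies suffice and that the method outperforms the $\ell_1$ model. We determine how far this can go for odd pulses, with exact data at the frequencies $|\ell|\le n$ and the one-level piecewise linear framelet. If the pulse has width $w$ and $n\le cw^{-1/2}$, then the algorithm, started from zero or from the zero-filled inverse transform, misses the center of the pulse at every iteration, for every fixed choice of its parameters. The order $w^{-1/2}$ is sharp: on a fine grid, with the zero-filled start and tuned parameters, a dipole of width $w$ is recovered exactly in the limit once $n\ge Cw^{-1/2}$. The $\ell_1$ model needs $n\ge c/w$ for the same dipole. With another start computed from the data, and tuned parameters, three frequencies suffice. Thus the square-root barrier comes from the standard initializations.

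## 1 Introduction

This paper asks how few low frequencies the sparse regularization algorithm of Wu and Xu [11] can work with. In their application to seismic modeling, each frequency costs one Helmholtz solve, and the highest frequencies cost the most. They prove that their iteration converges to a local minimizer of a non-convex objective. Their experiments, several of which use the derivative of a Gaussian, show good reconstructions from a small part of the spectrum and a clear advantage over the $\ell_1$ model. The convergence theorem does not say when the limit resembles the signal.

For convex regularization, the corresponding question is well understood. On a circle of length $2\pi$ and for large cutoff $n$, total variation minimization recovers spikes separated by $4\pi/n$ [3]. It never produces spikes of opposite signs closer than $\pi/n$ [5, Corollary 2]. The iteration of [11] is a form of iterative hard thresholding [2], and thresholded spectral extrapolation goes back to Papoulis and Chamzas [8]. The analyses in [2, 6, 9, 11] establish convergence to local minimizers. The usual recovery guarantees need incoherence or restricted isometry, which low-frequency data on a fine grid lack (see [7]). We know of no earlier determination of the resolution limit of this iteration.

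Our main result is a lower bound for every odd pulse that is nonnegative on one side of its center. If its width is at most $c/n^2$, the reconstruction stays negligible within distance $c/n^2$ of the center. This holds at all iterations and for all fixed parameters, including those outside the convergence range of [11], when the iteration starts from zero or from the zero-filled inverse transform. There are two mechanisms. A large threshold never lets in the coefficients near the center. A small threshold retains every side lobe of the zero-filled inverse, and the iteration stalls. Proving the second statement without a logarithmic loss is the main technical step.

The second part of the paper shows that the bound is attained. On a fine grid, from the zero-filled start and with tuned parameters, the algorithm recovers a dipole of width $C/n^2$. This is a factor of order $n$ below the limit of the $\ell_1$ model, so the advantage reported in [11] can be unbounded. A different start removes the barrier for dipoles altogether. These proofs combine two classical tools: Fejér monotonicity [1] and certificates built from sign changes (see [4]).

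Section 2 describes the algorithm and the pulses. Section 3 studies thresholding of band-limited functions, and Section 4 derives the lower bound. Section 5 gives the matching example and the comparison with $\ell_1$. Section 6 translates the results to seismic modeling, and Section 7 concludes.

## 2 The Sparse Regularization Model and Its Algorithm

In this section, we fix the setting and collect some elementary estimates. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $h=2\pi/M$. Signals are real functions on the grid $\mathbb G$, which is either $h\mathbb Z$ or $h(\mathbb Z+\frac12)$ modulo $2\pi$. We represent points in $(-\pi,\pi]$ and write $|t|$ for the distance from $t$ to $2\pi\mathbb Z$. The periodic piecewise linear framelet transform $W=(W_0;W_1;W_2)$ is given by
$$
\begin{aligned}
W_0v(t)&=\tfrac14\big(v(t-h)+2v(t)+v(t+h)\big),\\
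W_1v(t)&=\tfrac{\sqrt2}4\big(v(t+h)-v(t-h)\big),\\
W_2v(t)&=\tfrac14\big(-v(t-h)+2v(t)-v(t+h)\big).
\end{aligned}
$$
It satisfies $W^*W=I$. We apply the same formulas to functions on the circle. A coefficient vector has three channels, $y=(y_0,y_1,y_2)$, and $y_j$ with an unspecified index $j$ denotes a single entry.

Let $RF$ consist of the $d=2n+1\le M$ rows of the unitary Fourier matrix with frequencies $|\ell|\le n$, where $n\ge1$. For a signal $v$, set $r=RFv$ and $K=RFW^*$. The model of [11] minimizes
$$
Q(y)=\tfrac12\|Ky-r\|_2^2+\gamma\sum_j\min\{1,y_j^2/(2\beta)\},\qquad \beta,\gamma>0 .
$$
Put $\theta=\sqrt{2\beta}$, $\rho=\beta/\gamma$ and $\tau=\rho/(1+\rho)$. Let $H_\theta$ set to zero all entries of modulus at most $\theta$, as in the implementation of [11]. The algorithm is
$$
x^{k+1}=H_\theta(y^k),\qquad y^{k+1}=x^{k+1}-\rho K^*(Ky^{k+1}-r),\tag{2.1}
$$
and its reconstructions are $v^k=W^*y^k$. The two steps minimize
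$$
\tfrac12\|Ky-r\|_2^2+\tfrac{\gamma}{2\beta}\|x-y\|_2^2+\gamma\|x\|_0
$$
in $x$ and in $y$, and the minimum in $x$ is $Q(y)$. Hence, for all parameters,
$$
Q(y^k)\le Q(y^0),\qquad \gamma\|x^k\|_0\le Q(y^0)\qquad(k\ge1).\tag{2.2}
$$

Let $\mathcal T_n$ be the real trigonometric polynomials of degree at most $n$. The orthogonal projection onto the observed frequencies is
$$
\Pi z(t)=\Pi_nz(t)=\frac1M\sum_{s\in\mathbb G}D_n(t-s)z(s),\qquad D_n(t)=\frac{\sin\omega t}{\sin(t/2)},\quad \omega=n+\tfrac12 .
$$
We regard $\Pi z$ as an element of $\mathcal T_n$, and sup norms of such functions are taken over the circle. Set
$$
f=\Pi v,\qquad p=K^*r=Wf,\qquad P=K^*K=W\Pi W^* .
$$
The function $f$ is the zero-filled inverse transform. Since $P$ is an orthogonal projection, the second step of (2.1) reads
$$
y^{k+1}=x^{k+1}+\tau(p-Px^{k+1}).\tag{2.3}
$$
We call $y^0=0$ and $y^0=p$ the *standard starts*.

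**Definition 2.1.** An *odd pulse* is a nonzero odd signal $v$ with $v\ge0$ on $(0,\pi)$. Its *moment* $\mu$ and *width* $w$ are defined by
$$
\mu=\frac1M\sum_{t\in\mathbb G}t\,v(t),\qquad w^2=\frac{\sum_t t^3v(t)}{\sum_t t\,v(t)} .
$$

Always $w\ge h/2$. For odd $v$ and all starts used below, channels $0$ and $2$ of every iterate are odd and channel $1$ is even. Thus $W^*x^k$ and $W^*y^k$ are odd. In particular, omitting the zero frequency, as the experiments of [11] do, leaves the iterates unchanged.

The operators $W_i,W_i^*$ commute with $\Pi$ and with translations, and they do not increase the sup norm. For $q\in\mathcal T_n$, Bernstein's inequality $\|q'\|_\infty\le n\|q\|_\infty$ gives
$$
\|W_iq\|_\infty,\ \|W_i^*q\|_\infty\le nh\|q\|_\infty\quad(i=1,2),\qquad |q(t)|\le n|t|\,\|q\|_\infty\quad(q\text{ odd}).\tag{2.4}
$$
Let $L(t)=(|t|+1/n)^{-1}$, so that $L\ge1/5$. Summation by parts gives
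$$
\Big|\sum_{\ell=1}^nb_\ell e^{i\ell t}\Big|\le CL(t)\Big(\max_\ell|b_\ell|+\sum_{\ell<n}|b_{\ell+1}-b_\ell|\Big).\tag{2.5}
$$
Therefore $|D_n^{(m)}|\le Cn^mL$ for $m\le3$, and
$$
\|\Pi z\|_\infty\le C\log(2n)\max_{\mathbb G}|z|.\tag{2.6}
$$

## 3 Thresholding of Band-Limited Functions

In this section, we bound the projection of the part of a function that a small threshold discards. Estimate (2.6) would cost a logarithm. We avoid this by showing that the discarded part changes slowly from one oscillation to the next.

Throughout the section, $v$ is an odd pulse, $\varepsilon=n^2w$ is at most a small absolute constant, and $v$ is scaled so that $\mu=1/\omega$. Note that $n^2h\le2\varepsilon$. Put
$$
\psi=W_0f,\qquad \lambda=2\pi/\omega,\qquad \Delta_sg=g(\cdot+s)-g .
$$
A *cell* is an interval of length $\lambda$. We first describe $\psi$.

**Lemma 3.1.** *The following estimates hold.*

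1. $cn\le\|f\|_\infty\le Cn$.
2. $|\psi^{(m)}|\le Cn^mL$ *for* $m\le2$, *and* $|\psi|+|\psi'|/n\ge cL$.
3. $|\Delta_s\psi(t)|\le Cs/|t|^2$ *if* $s\in\lambda\mathbb N$ *and* $|t|\ge2s$.

*Proof.* We have $f=\sum_{\ell=1}^n b_\ell\sin\ell t$ with $b_\ell=\frac2M\sum_sv(s)\sin\ell s$. Taylor's formula gives $|b_\ell-2\mu\ell|\le\mu\ell^3w^2/3$. Let
$$
\phi(t)=\frac2\omega\sum_{\ell=1}^n\ell\sin\ell t=-\frac{D_n'(t)}\omega=-\frac{\cos\omega t}{\sin(t/2)}+\frac{\sin\omega t\,\cos(t/2)}{2\omega\sin^2(t/2)} .\tag{3.1}
$$
Then $\|f-\phi\|_\infty\le\varepsilon^2/n$, and $\|\psi-f\|_\infty\le h^2\|f''\|_\infty\le C\varepsilon^2/n$. By Bernstein's inequality, and since $L\ge1/5$ and $1/n\le s$, it suffices to prove the three statements with $\phi$ in place of $f$ and $\psi$.

The upper bounds in items 1 and 2 follow from (2.5). Item 3 follows from (3.1), because $\cos\omega t$ has period $\lambda$ and the last term is $O(1/(nt^2))$.

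For $|t|\le1/n$, we have $\phi'(t)\ge\omega^{-1}\sum_{\ell\le n}\ell^2\ge cn^2$. This gives item 2 in that range and, by Bernstein's inequality, the lower bound in item 1.

Now let $|t|\ge1/n$. The equation
$$
D_n''+\cot(t/2)D_n'+n(n+1)D_n=0
$$
gives $|D_n|\le C(|\phi|+|\phi'|/n)$. With $u=\sin(t/2)D_n=\sin\omega t$, we obtain
$$
1\le|u|+|u'|/\omega\le C|t|\,(|D_n|+|\phi|)\le C|t|\,(|\phi|+|\phi'|/n). \qquad\square
$$

For a bounded periodic function $g$, let $\|g\|_{\rm loc}=\sup_J\lambda^{-1}\int_J|g|$, where $J$ ranges over all cells. Define
$$
\|g\|_X=\|g\|_\infty+\sup_{s\in\lambda\mathbb N}\frac{\|\Delta_sg\|_\infty}{s^{1/4}},\qquad
\|g\|_Y=\|g\|_{\rm loc}+\sup_{s\in\lambda\mathbb N}\frac{\|\Delta_sg\|_{\rm loc}}{s^{1/4}} .
$$
The operators $W_i,W_i^*$ do not increase $\|\cdot\|_X$, and
$$
\|g\|_X\le Cn^{1/4}\|g\|_\infty.\tag{3.2}
$$
Let $S_ng=\frac1{2\pi}\int_{-\pi}^\pi D_n(\cdot-s)g(s)\,ds$ be the Fourier partial sum. We use Privalov's theorem [12, Chapter III, §13]: for $0<\alpha<1$, the projection onto negative frequencies is bounded on the Hölder space $C^\alpha$ of functions with a given period.

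**Lemma 3.2.** *Every bounded measurable real $2\pi$-periodic function $g$ satisfies $\|S_ng\|_X\le C\|g\|_Y$.*

*Proof.* For $m\in C_c^\infty(\mathbb R)$, let $T_m$ multiply the component $e^{i\xi t}$ by $m(\xi/\omega)$. This is convolution with a fixed Schwartz function dilated to scale $1/\omega$. Hence $T_m$ commutes with $\Delta_s$, and
$$
\|T_mg\|_\infty\le C_m\|g\|_{\rm loc}.\tag{3.3}
$$
Fix an even function $\chi\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ near $0$. Then
$$
1_{|u|<1}=\chi_0(u)+1_{u<1}\,\chi(u-1)+1_{u>-1}\,\chi(u+1)
$$
with $\chi_0\in C_c^\infty(\mathbb R)$. Consequently,
$$
S_ng=T_{\chi_0}g+2\operatorname{Re}\big(e^{i\omega t}\Gamma^-\big),\qquad \Gamma=T_\chi(e^{-i\omega t}g),
$$
where $\Gamma^-$ is the negative-frequency part of the $4\pi$-periodic function $\Gamma$. By (3.3), $\|T_{\chi_0}g\|_X\le C\|g\|_Y$.

Since $e^{i\omega t}$ has period $\lambda$, (3.3) also gives $\|\Gamma\|_X\le C\|g\|_Y$. Moreover,
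$$
\Gamma'=\omega\,T_m\Delta_\lambda(e^{-i\omega t}g),\qquad m(u)=\frac{iu\chi(u)}{e^{2\pi iu}-1}\in C_c^\infty(\mathbb R).
$$
Thus $\|\Gamma'\|_\infty\le C\lambda^{-3/4}\|g\|_Y$. Writing an arbitrary shift as a multiple of $\lambda$ plus a remainder in $[0,\lambda)$, we find $\|\Gamma\|_{C^{1/4}}\le C\|g\|_Y$. Privalov's theorem gives the same bound for $\Gamma^-$, and therefore $\|e^{i\omega t}\Gamma^-\|_X\le C\|g\|_Y$. $\square$

The next lemma treats a set discarded over any number of iterations. Its constants do not depend on that number.

**Lemma 3.3.** *Let $\eta>0$ be at most a small absolute constant. For $0\le i\le k$, let $e_i\in\mathcal T_n$ and $\eta_i\in(0,\eta]$ satisfy $\|e_i\|_X\le\eta/4$, with $e_0=0$ and $\eta_0=\eta$. Put*
$$
\Omega=\bigcup_{i\le k}\{t:|\psi(t)+e_i(t)|\le\eta_i\},\qquad \Phi=(\psi+e_k)1_\Omega .
$$
*Then $\|\Pi\Phi\|_X\le C(\eta^{1/2}+\varepsilon)\eta$, where $\Pi$ acts on the samples of $\Phi$.*

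*Proof.* Set $\xi_\pm=\max_i(\eta_i\mp e_i)$. These functions take values in $[\eta,5\eta/4]$, have Lipschitz constant at most $n\eta/4$, and satisfy $\|\Delta_s\xi_\pm\|_\infty\le\eta s^{1/4}/4$ for $s\in\lambda\mathbb N$. Considering separately the cases $\psi>\eta$, $\psi<-\eta$ and $|\psi|\le\eta$, we see that
$$
\Omega=\{-\xi_-\le\psi\le\xi_+\},\qquad |\Phi|\le2\eta .
$$

Let $J$ be a cell and $L_J=\min_JL$. Then $L\le CL_J$ on $J$. By Lemma 3.1(2), $J$ splits into at most $C$ intervals, on each of which either $|\psi|\ge cL_J$ or $|\psi'|\ge cnL_J$.

Take $\eta$ small. On an interval of the first kind, $\Omega$ is absent and $|\psi\mp\xi_\pm|\ge c$. On an interval of the second kind, $\psi$ and $\psi\mp\xi_\pm$ are monotone in the same direction, with slopes of modulus at least $cnL_J$. It follows that $\Omega\cap J$ consists of at most $C$ intervals, and that for every $\zeta>0$,
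$$
|\Omega\cap J|\le\frac{C\lambda\eta}{L_J},\qquad
\big|J\cap\{|\psi\mp\xi_\pm|\le\zeta\}\big|\le C\lambda\zeta,\qquad
\operatorname{Var}_J\Phi\le C\eta .\tag{3.4}
$$

We claim that $\|\Phi\|_Y\le C\eta^{3/2}$. By (3.4), $\|\Phi\|_{\rm loc}\le C\eta^2$. This also handles all shifts $s\ge\eta^2$. Let $s\in\lambda\mathbb N$ with $s<\eta^2$.

If $J$ meets $\{|t|\le2s^{1/4}\}$, then $1/L\le Cs^{1/4}$ on $J$ and on $J+s$. Hence (3.4) gives $\int_J|\Delta_s\Phi|\le C\lambda\eta^2s^{1/4}$.

Otherwise, Lemma 3.1(3) gives $|\Delta_s\psi|\le Cs^{1/2}$ on $J$. Therefore
$$
|\Delta_s\psi|+|\Delta_se_k|+|\Delta_s\xi_\pm|\le\zeta:=C\eta^{1/2}s^{1/4}\quad\text{on }J .
$$
The points $t\in J$ for which both $t$ and $t+s$ lie in $\Omega$ have measure at most $C\lambda\eta$, and there $|\Delta_s\Phi|\le\zeta$. If exactly one of $t,t+s$ lies in $\Omega$, then $|\psi\mp\xi_\pm|\le\zeta$ at $t$ for one of the two signs. Such points have measure at most $C\lambda\zeta$, and there $|\Delta_s\Phi|\le2\eta$. Thus $\int_J|\Delta_s\Phi|\le C\lambda\eta^{3/2}s^{1/4}$, which proves the claim.

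Lemma 3.2 now gives $\|S_n\Phi\|_X\le C\eta^{3/2}$. Finally, $\Pi\Phi(t)$ is a Riemann sum for $S_n\Phi(t)$, with error at most $M^{-1}\operatorname{Var}\big(D_n(t-\cdot)\Phi\big)$. On a cell $J$, this variation is at most $C\eta\max_{s\in J}L(t-s)$. Summing over cells that cover the circle gives
$$
\|\Pi\Phi-S_n\Phi\|_\infty\le C\eta\,nh\log(2n).
$$
By (3.2), the $X$ norm of this difference is at most $C\eta n^2h\le C\eta\varepsilon$. $\square$

## 4 A Lower Bound for the Fixed-Point Algorithm

In this section, we prove that the algorithm misses every sufficiently narrow odd pulse. We first express the iterates through the values discarded so far. We then treat small and large thresholds separately.

The start $y^0=0$ gives $y^1=\tau p$. It is therefore enough to study
$$
y^0=\kappa p,\qquad \tau\le\kappa\le1 .
$$
Scaling $v$ and $\theta$ by the same factor, with $\tau$ fixed, scales all iterates. So we retain the assumptions of Section 3. Put
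$$
\eta=\theta/\kappa,\qquad z^k=y^k-x^{k+1},\qquad Z^k=\sum_{i<k}z^i,\qquad \kappa_k=1-(1-\kappa)(1-\tau)^k .
$$

**Lemma 4.1.** *Define $E^0=0$, $E^{k+1}=(1-\tau)E^k+\tau\Pi W^*Z^{k+1}$, and $u^k=\kappa_kf+E^k$. Then*
$$
y^k=Wu^k-Z^k,\qquad x^{k+1}=Wu^k-Z^{k+1}.
$$

*Proof.* The first identity holds for $k=0$, and it implies the second. Substituting the second into (2.3) gives
$$
y^{k+1}=W\big[(1-\tau)u^k+\tau f+\tau\Pi W^*Z^{k+1}\big]-Z^{k+1}.
$$
The bracket equals $u^{k+1}$, because $\kappa_{k+1}=(1-\tau)\kappa_k+\tau$. $\square$

With a small threshold, the reconstruction stays near a multiple of the zero-filled inverse forever.

**Proposition 4.2.** *There are absolute constants $\bar\eta,\bar\varepsilon>0$ such that, if $\eta\le\bar\eta$ and $\varepsilon\le\bar\varepsilon$, then*
$$
\max_{\mathbb G}|v^k-\kappa_kf|\le7\eta\qquad\text{for all }k\ge0 .
$$

*Proof.* Let $\Omega_k$ be the set of entries $j$, in any channel, such that $|(Wu^i)_j|\le\theta$ for some $i\le k$. We prove by induction that
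$$
\|E^i\|_X\le\tfrac14\kappa_i^2\eta\quad(i\le k),\qquad Z^{k+1}=1_{\Omega_k}Wu^k .\tag{4.1}
$$
This holds for $k=0$. Assume it for $k$. Since $\kappa\le\kappa_i\le\kappa_k\le1$ for $i\le k$, we have
$$
|p_j|\le(1+\kappa_k/4)\eta\quad(j\in\Omega_k),\qquad \|Z^{k+1}\|_\infty\le2\kappa_k\eta .\tag{4.2}
$$

Channel $0$ of $Z^{k+1}$ consists of the samples of $\kappa_k\Phi$, where $\Phi$ is the function of Lemma 3.3 with
$$
e_i=W_0E^i/\kappa_i,\qquad \eta_i=\theta/\kappa_i .
$$
By (2.4), (2.6), (3.2) and (4.2), the other two channels contribute at most
$$
Cn^{5/4}h\log(2n)\,\kappa_k\eta\le C\varepsilon\kappa_k\eta
$$
to $\|\Pi W^*Z^{k+1}\|_X$. Hence, for small $\bar\eta$ and $\bar\varepsilon$,
$$
\|\Pi W^*Z^{k+1}\|_X\le C(\eta^{1/2}+\varepsilon)\kappa_k\eta\le\tfrac14\kappa_k\eta .
$$
It follows that
$$
\|E^{k+1}\|_X\le\tfrac14\eta\big[(1-\tau)\kappa_k^2+\tau\kappa_k\big]\le\tfrac14\kappa_{k+1}^2\eta .
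$$

For $j\in\Omega_k$, Lemma 4.1 gives
$$
y_j^{k+1}=(Wu^{k+1}-Wu^k)_j=\tau\big[(1-\kappa_k)p+W\Pi W^*Z^{k+1}-WE^k\big]_j .
$$
Therefore
$$
|y^{k+1}_j|\le\tau\eta\big[(1-\kappa_k)(1+\kappa_k/4)+\kappa_k/2\big]\le\tau\eta\le\theta ,
$$
and this entry is discarded again. For $j\notin\Omega_k$, we have $y_j^{k+1}=(Wu^{k+1})_j$. Thus $x^{k+2}$ vanishes on $\Omega_{k+1}$ and equals $Wu^{k+1}$ elsewhere. This proves (4.1) for $k+1$.

Finally, $v^k-\kappa_kf=E^k-W^*Z^k$, whose modulus is at most $\eta/4+6\eta$. $\square$

A large threshold keeps all coefficients near the center equal to zero.

**Proposition 4.3.** *Fix $\bar\eta$ as above. There is $c_1>0$ such that, if $\eta>\bar\eta$ and $\varepsilon\le c_1$, then $|v^k(t)|\le\|f\|_\infty$ for all $k$ and all grid points with $|t|\le c_1/n^2$.*

*Proof.* Put $x^0=0$, $q^0=\kappa f$, and $q^k=\tau(f-\Pi W^*x^k)$ for $k\ge1$. Each $q^k\in\mathcal T_n$ is odd, and $y^k=x^k+Wq^k$. From $x^{k+1}=x^k+Wq^k-z^k$ we obtain
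$$
q^1=\tau(1-\kappa)f+\tau\Pi W^*z^0,\qquad q^{k+1}=(1-\tau)q^k+\tau\Pi W^*z^k\quad(k\ge1).\tag{4.3}
$$
Since $\|z^k\|_\infty\le\theta$, estimate (2.6) gives $\|\Pi W^*z^k\|_\infty\le\Lambda\theta$, with $\Lambda=C\log(2n)\ge1$. By induction,
$$
\|q^k\|_\infty\le\kappa\|f\|_\infty+\Lambda\theta .\tag{4.4}
$$
As $\kappa<\theta/\bar\eta$ and $\|f\|_\infty\le Cn$, the right side is at most $Cn\theta$. By (2.4),
$$
|W_iq^k(t)|\le Cn^2(|t|+h)\theta\qquad(i=0,1,2).
$$
We have $h\le2c_1/n^2$. For small $c_1$, the last bound is therefore at most $\theta$ whenever $|t|\le3c_1/n^2$. By induction, all channels of $x^k$ vanish at these points. Hence $v^k(t)=q^k(t)$ for $|t|\le c_1/n^2$.

If $\theta\ge\|f\|_\infty$, then every $x^k$ is zero and $\|q^k\|_\infty\le\|f\|_\infty$. Otherwise (4.4) gives $\|q^k\|_\infty\le(1+\Lambda)\|f\|_\infty$. In both cases, for $|t|\le c_1/n^2$,
$$
|v^k(t)|\le c_1n^{-1}(1+\Lambda)\|f\|_\infty\le\|f\|_\infty
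$$
if $c_1$ is small. $\square$

The two propositions yield the main theorem.

**Theorem 4.4.** *There is an absolute constant $c_0>0$ with the following property. Let $v$ be an odd pulse of width $w\le c_0/n^2$, and let $I=\{t\in\mathbb G:|t|\le c_0/n^2\}$. For all $\beta,\gamma>0$, both standard starts, and all $k\ge0$,*
$$
\|v^k\|_{\ell^2(I)}\le w\|v\|_2 .
$$
*Consequently,*
$$
\|v^k-v\|_2\ge\|v\|_{\ell^2(I)}-w\|v\|_2 .
$$
*In particular, if $v$ is supported in $I$, every iterate has relative error at least $1-w$.*

*Proof.* By Lemma 3.1(1), we may choose $\bar\eta$ so small that $14\bar\eta\le\|f\|_\infty$. Take $c_0\le\min\{c_1,\bar\varepsilon,1/2\}$. If $\eta\le\bar\eta$, Proposition 4.2 and (2.4) give
$$
|v^k|\le(c_0/n)\|f\|_\infty+7\bar\eta\le\|f\|_\infty\quad\text{on }I .
$$
If $\eta>\bar\eta$, Proposition 4.3 gives the same bound.

Since $|b_\ell|\le2\mu\ell$, we have $\|f\|_\infty\le2n^2\mu$. By Markov's inequality, the points with $|t|\le2w$ carry at least three quarters of $\sum_t t\,v(t)$. There are at most $6w/h$ such points, so the Cauchy–Schwarz inequality gives
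$$
\mu\le Ch^{1/2}w^{3/2}\|v\|_2 .
$$
The set $I$ has at most $4c_0/(n^2h)$ points. Hence
$$
\|v^k\|_{\ell^2(I)}\le Cc_0^{1/2}nw^{3/2}\|v\|_2\le Cc_0\,w\|v\|_2 .
$$
Decreasing $c_0$ completes the proof. $\square$

**Remark 4.5.** Lowering the threshold gradually does not help. Let $v$ be odd, take $y^0=p$, fix $\tau$, and use thresholds with $\theta_0\ge\|f\|_\infty$ and $\theta_{k+1}\ge(1-\tau/2)\theta_k$. Induction in (4.3) gives $\|q^k\|_\infty\le2\Lambda\theta_k$. Thus $x^k$ vanishes on the region $|t|+h\le1/(2\Lambda n)$, whose radius has order $1/(n\log 2n)$ on a fine grid.

## 5 Exact Recovery of Dipoles

In this section, we show that Theorem 4.4 is sharp and compare it with the $\ell_1$ model.

For $a\in\mathbb G$ with $2h\le a\le\pi/2$, define
$$
x^\star=(\delta_a-\delta_{-a},\,0,\,0),\qquad v=W^*x^\star .
$$
We call $v$ the *dipole at $\pm a$*. It is an odd pulse supported in $|t|\le a+h$, with width between $a-h$ and $a+h$. We consider the starts $y^0=W\Pi_mv$ with $1\le m\le n$, all computable from the data, and set
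$$
\theta=\tfrac16\|y^0\|_2^2,\qquad B=\sum_j\min\{1,(y_j^0/\theta)^2\}.\tag{5.1}
$$

The first lemma shows that the two true coefficients are never discarded, however close they are.

**Lemma 5.1.** *Assume (5.1).*

1. *For every $\rho>0$, the iterates are bounded and $P(x^k-x^\star)\to0$.*
2. *Suppose also that*
$$
\frac dM\Big(\rho B+\frac{\rho^2}{\theta^2}\|Ky^0-r\|_2^2\Big)\le1 .\tag{5.2}
$$
*Then, for $k\ge1$, $x_j^k\ne0$ implies $|y_j^0|>\theta$ and $x_j^ky_j^0>0$.*

*Proof.* The vector $y^0=W\Pi_mW^*x^\star$ is an orthogonal projection of $x^\star$. Hence $\|y^0-x^\star\|_2^2=\|x^\star\|_2^2-\|y^0\|_2^2$.

Suppose that $\|y^k-x^\star\|_2\le\|y^0-x^\star\|_2$. Expanding this inequality and using oddness, we get
$$
4y_0^k(a)=2\langle y^k,x^\star\rangle\ge\|y^0\|_2^2=6\theta .
$$
Thus $H_\theta$ retains both entries in the support of $x^\star$. Setting other entries to zero cannot increase the distance to $x^\star$. By (2.3), $y^{k+1}-x^\star=(I-\tau P)(x^{k+1}-x^\star)$, so
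$$
\|y^{k+1}-x^\star\|_2^2\le\|y^k-x^\star\|_2^2-\tau\|P(x^{k+1}-x^\star)\|_2^2 .
$$
Induction and summation prove item 1.

For item 2, let $g^k=y^k-x^k=-\rho K^*(Ky^k-r)$, where $k\ge1$. This vector lies in the range of $P$, and the diagonal entries of $P$ are at most $d/M$. By (2.2),
$$
\|g^k\|_\infty^2\le\frac dM\,2\rho^2Q(y^0)=\frac dM\big(\rho^2\|Ky^0-r\|_2^2+\rho\theta^2B\big)\le\theta^2 .
$$
An increment of modulus at most $\theta$ can neither activate a zero entry nor reverse the sign of an entry of modulus greater than $\theta$. Since $x^1=H_\theta(y^0)$, item 2 follows. $\square$

We also need the discrete form of the classical Sturm–Hurwitz theorem.

**Lemma 5.2.** *If $\Pi z=0$ and the nonzero entries of the real vector $z$ change sign at most $2n$ times around the circle, then $z=0$.*

*Proof.* The number of changes is even, say $2m$. Choose an off-grid point $t_i$ at each change. Up to sign, the polynomial $\prod_{i=1}^{2m}\sin((t-t_i)/2)\in\mathcal T_n$ has the sign of $z$ on the support of $z$. It is also orthogonal to $z$, so that support is empty. $\square$

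**Theorem 5.3.** *There are absolute constants $C_1,c_2>0$ with the following property. Let $v$ be the dipole at $\pm a$, put $\nu=\min\{1,na\}$, and assume*
$$
n^2a\ge C_1,\qquad h\le\min\{a,1/n\}/C_1 .
$$
*Take $y^0=K^*r$ and $\sqrt{2\beta}=\|r\|_2^2/6$.*

1. *If $\beta/\gamma\le c_2\nu$, then $x^k,y^k\to x^\star$, and hence $v^k\to v$.*
2. *If $n^2\nu\ge C_1M$, then $v^k\to v$ for every $\gamma>0$.*

*Proof.* Here $y^0=p$, and
$$
p_0(t)=\frac4M\sum_{\ell=1}^n\cos^4(\ell h/2)\sin\ell a\,\sin\ell t .
$$
We have $\theta=\frac16\langle p,x^\star\rangle=\frac13p_0(a)$. For $0<a\le\pi/2$, the sum $\sum_{\ell\le n}\sin^2\ell a$ is comparable to $n\nu^2$. Therefore
$$
c\,n\nu^2/M\le\theta\le C\,n\nu^2/M,\qquad \|p_0\|_\infty\le\|f\|_\infty\le4n\nu/M .
$$
Since $nh\le\nu/C_1$, (2.4) shows that $\|p_1\|_\infty,\|p_2\|_\infty<\theta$ when $C_1$ is large.

If $na\le1$, apply (2.5) directly to $p_0$. If $na>1$, first write the product of sines as a difference of cosines. In either case,
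$$
|p_0(t)|\le\frac{C\nu}{M\operatorname{dist}(t,\{0,a,-a\})}\le\frac{\theta\,\delta}{\operatorname{dist}(t,\{0,a,-a\})},\qquad \delta=\frac C{n\nu}.\tag{5.3}
$$
Thus channel $0$ contributes at most $C(1+\delta/h)$ to $B$. The symbols of $W_1,W_2$ are at most $nh$ in modulus on the observed band, and $\|f\|_2^2=6\theta$. So these channels contribute at most $12(nh)^2/\theta\le CM/n$. Altogether,
$$
B\le CM/(n\nu).\tag{5.4}
$$

Let $\bar x$ be any cluster point of $\{x^k\}$. By Lemma 5.1(1), $\Pi W^*(\bar x-x^\star)=0$.

To prove item 1, note that $Ky^0=r$. Hence (5.4) implies (5.2) for small $c_2$. By Lemma 5.1(2), $\bar x_1=\bar x_2=0$, and $\bar x_0$ is supported in $A=\{t:|p_0(t)|>\theta\}$, with the sign of $p_0$ wherever it is nonzero.

By (5.3), three arcs of length $2\delta$ cover $A$. Consider an arc containing a point $t_0\in A$. For complex $z$, we have $|p_0(z)|\le\|p_0\|_\infty e^{n|\operatorname{Im}z|}$. Jensen's formula on the discs of radii $2\delta$ and $4\delta$ about $t_0$ bounds the number of zeros of $p_0$ on the arc by
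$$
\frac{4n\delta+\log(\|p_0\|_\infty/\theta)}{\log2}\le\frac C\nu .
$$
So $\bar x_0$ has at most $C/\nu$ sign changes. Altering two entries adds at most four, so the same holds for $\bar x_0-x_0^\star$ with a larger $C$. For large $C_1$, both $n$ and $n^2a$ are large, and therefore $C/\nu\le2n$.

The symbol of $W_0$ does not vanish on the observed band. Hence $\Pi(\bar x_0-x_0^\star)=0$, and Lemma 5.2 gives $\bar x=x^\star$. The bounded sequence $\{x^k\}$ thus converges to $x^\star$, and so does $\{y^k\}$ by (2.3).

For item 2, (2.2) gives $\|\bar x\|_0\le Q(y^0)/\gamma=B$. By (5.4), the signal $W^*(\bar x-x^\star)$ has at most $3(B+2)\le2n$ nonzero entries when $C_1$ is large. It vanishes by Lemma 5.2. Hence $W^*x^k\to v$, and $v^k\to v$ by (2.3). $\square$

The parameters in item 1 lie in the convergence range $\beta/\gamma<(\sqrt5-1)/2$ of [11] when $c_2$ is small. Item 2 allows every ratio. For a dipole spanning a fixed, sufficiently large number of samples, the two items require on the order of $M^{1/2}$ and $M^{2/3}$ frequencies, respectively.

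The obstruction in Section 4 came from the side lobes of the initial guess. The next theorem uses an initial guess without side lobes.

**Theorem 5.4.** *Let $v$ be the dipole at $\pm a$, with $6h\le a\le\pi/2$, and let $n\ge3$. Take $y^0=W\Pi_1v$, $\sqrt{2\beta}=\|y^0\|_2^2/6$, and $\beta/\gamma\le c\,a/n^2$ for a sufficiently small absolute constant $c$. Then $x^k,y^k\to x^\star$.*

*Proof.* We have
$$
y_0^0(t)=\frac4M\cos^4(h/2)\sin a\,\sin t,\qquad \theta=\tfrac13y_0^0(a)\ge c\,a^2/M .
$$
By (2.4), the other channels of $y^0$ are bounded by $4h\sin(a)/M$. This is less than $\theta$ because $a\ge6h$. Moreover, $B\le3M$ and $\|Ky^0-r\|_2^2\le\|r\|_2^2\le8n^3a^2/M$. Thus (5.2) holds.

By Lemma 5.1, every cluster point $\bar x$ has $\bar x_1=\bar x_2=0$, $\bar x_0(t)\sin t\ge0$ and $\Pi(\bar x_0-x_0^\star)=0$. Also $\bar x_0$ vanishes where $\sin t=0$. So $\bar x_0-x_0^\star$ has at most six sign changes, and Lemma 5.2 gives $\bar x=x^\star$. Convergence follows as before. $\square$

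For comparison, we adapt the observation of Duval and Peyré [5, Corollary 2] to the framelet model used as the benchmark in [11].

**Proposition 5.5.** *Let $v$ be odd, $nh\le1/8$ and $\gamma>0$. Every minimizer $y$ of $\frac12\|Ky-r\|_2^2+\gamma\|y\|_1$ satisfies $W^*y(t)=0$ for $|t|\le1/(4n)$.*

*Proof.* By strict convexity in $Ky$, the residual $q=\Pi(v-W^*y)$ is the same for all minimizers. Symmetry then shows that $q$ is odd. Optimality gives $|(Wq)_j|\le\gamma$, with equality whenever $y_j\ne0$.

Comparing $q(t)$ with $W_0q$ at the nearest grid point gives $\|q\|_\infty\le\gamma+\frac32nh\|q\|_\infty$. Hence $\|q\|_\infty<2\gamma$, and (2.4) gives $|q(t)|<\gamma$ for $|t|\le1/(2n)$. All channels of $y$ therefore vanish for $|t|\le1/(2n)-h$. So $W^*y$ vanishes for $|t|\le1/(2n)-2h$, and $2h\le1/(4n)$. $\square$

## 6 Applications in Seismic Wavefield Modeling

In this section, we restate the results in physical units. Consider a record of duration $T$, sampled in frequency with step $1/T$ up to $f_{\max}=n/T$. A pulse of time width $t_w$ has $w=2\pi t_w/T$.

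A dipole is the standard model for the reflectivity of a thin bed [10]. For a narrow dipole on a fine grid, with exact data and tuned parameters, Sections 4 and 5 give the following orders.

| Method | Cutoff $f_{\max}$ |
|---|---|
| $\ell_1$ model | at least $c/t_w$ is necessary |
| Algorithm (2.1), either standard start | at least $c/\sqrt{T t_w}$ is necessary |
| Algorithm (2.1), zero-filled start | $C/\sqrt{T t_w}$ is sufficient |
| Algorithm (2.1), start from the first frequency | $3/T$ is sufficient |

The critical cutoff for the zero-filled start is thus, up to constants, the geometric mean of the frequency step $1/T$ and the bandwidth $1/t_w$ of the pulse.

The lower bound also applies to the Gaussian derivative used in [11]. Up to translation and scaling, this is $v(t)=te^{-t^2/(2\sigma^2)}$ for $|t|<\pi$, with $v(\pi)=0$. For $h\le\sigma\le1$, its width is comparable to $\sigma$. As $n^2\sigma\to0$, we have $\|v\|_{\ell^2(I)}/\|v\|_2\to1$. By Theorem 4.4, the signal-to-noise ratio of the reconstruction is then at most $o(1)$ decibels. This bound is uniform over both standard starts, all fixed parameters and all stopping times.

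## 7 Conclusions

From its standard starts and with fixed parameters, the Wu–Xu algorithm needs on the order of $w^{-1/2}$ low frequencies to reconstruct an odd pulse of width $w$. Dipoles on fine grids attain this order from the zero-filled start, whereas the $\ell_1$ model needs order $w^{-1}$. A change of start reduces the requirement for dipoles to three frequencies.

The recovery theorems concern exact data, dipoles and tuned parameters, and they give no bound on the number of iterations. We have not computed the constants, so the results do not predict the particular numerical values in [11]. Stability under noise, recovery from the zero start, and the corresponding limit for even pulses such as the Ricker wavelet remain open.
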